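# Blind Identification of Decodable Linear Codes at the Random Coding Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver observes $N$ noisy, uniformly random codewords of one of $M$ known binary linear codes and must name the code. Singh, Krishnan and Yardi guarantee success, under rank conditions, when every error has weight below half the least distance between distinct words of different candidates. That distance can equal one even for very good codes. We show that, under random noise, no such separation is needed. Suppose the channel is a known binary memoryless symmetric channel and each candidate has a decoder with block error probability at most $\varepsilon$. We identify the code with $MN$ calls to these decoders. The average error probability is at most $O(\log M)\,2^{-N(E_r(R)-\gamma)}$, where $R=(\log M)/N$, $E_r$ is the random coding exponent of the channel, and $\gamma\to0$ as $\varepsilon\to0$, uniformly in the family and the block length. At every rate below capacity, there are families for which no decoder has a larger exponent than $E_r(R)$. We also give nearly matching bounds for each fixed equi-dimensional family with small $\varepsilon$, and we recover both earlier bounded-weight guarantees under weaker hypotheses.

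## I. Introduction

In blind identification of channel codes, a receiver must infer from noisy codewords which code the transmitter is using [2]. The task arises in interception and in adaptive coding, where the candidates usually form a known family. Most analytical results concern a special class of codes, or involve quantities that are hard to evaluate, such as coset weight distributions.

Singh, Krishnan and Yardi [1] gave guarantees for arbitrary families on the binary symmetric channel (BSC). Let $\delta$ be the least Hamming distance between two distinct words taken from different candidates. Their decoder succeeds if every received word has fewer than $\delta/2$ errors and the transmitted words satisfy certain rank conditions. However, $\delta$ is the minimum distance of a *sum* of two codes. For two independent random codes of rate above $1/2$, it equals one with high probability, and the guarantee then allows no errors.

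We replace this hypothesis by one that a working communication system already satisfies: each candidate, taken alone, can be decoded reliably on the channel. The candidates may be nested, have different dimensions, or differ in only one coordinate. The contributions and organization are as follows.

- Section II gives the model, which includes the BSC and the erasure and Gaussian channels, and reviews earlier work.
- Section III defines a decoder that uses the candidates' own decoders as black boxes. Theorem 2 is a bounded-weight guarantee that covers every case of the two main theorems of [1] and needs no rank condition. Theorem 3 bounds the best error exponent of each decodable equi-dimensional family from both sides.
- Our main result is Theorem 4. Every family with sufficiently reliable decoders is identified at nearly the random coding exponent, as though the index of the code had been sent with a random code of length $N$.
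- Section IV proves a matching converse for the worst family. Consequently, as $M\to\infty$ and $\varepsilon\to0$, the worst-case number of received words needed is $(1+o(1))(\log M)/I$, where $I$ is the channel capacity. This number does not depend on the length or the dimensions of the codes.

The main tool is Lemma 2. It shows that in each coset of a decodable code, all words but one are jointly unlikely to compete with the true noise.

*Notation:* Logarithms are to base 2, $h$ is the binary entropy function, and $[n]=\{1,\dots,n\}$. We write $|w|$ for Hamming weight, $d_H(c,\mathcal C)$ for the distance from a word to a code, and $u_a$ for the $a$th unit vector. The span of $u_a$ is $\langle u_a\rangle$, and $\operatorname{sgn}(0)=0$.

## II. System Model and Preliminaries

Let $\mathfrak C=\{\mathcal C_1,\dots,\mathcal C_M\}$, $M\ge2$, consist of distinct nonzero binary linear codes of length $n$. The code $\mathcal C_i$ has dimension $k_i$ and minimum distance $d_i$. The transmitter picks $i$ uniformly and sends $N$ independent uniform words $c_1,\dots,c_N$ of $\mathcal C_i$. The receiver obtains the rows $y_r=c_r+e_r$ and estimates $i$. We write $P_e$ for its average error probability, and $\Pr_i$, $\mathbb E_i$ for probability and expectation given $i$.

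The channel is binary memoryless symmetric (BMS), and we use its standard description as a mixture of BSCs [21]. Each position has an independent state $\pi\in[0,1/2]$, drawn from a fixed law and revealed to the receiver. The bit in that position is flipped with probability $\pi$. We assume that $p\triangleq\mathbb E\pi$ lies in $(0,1/2)$. The channel $\mathrm{BSC}(p)$ is the case $\pi\equiv p$. Functions of a received row may depend on its states.

The capacity is $I=1-\mathbb E h(\pi)$. For $0<s<1$, put
$$
z_s=\mathbb E\big[\pi^s(1-\pi)^{1-s}+\pi^{1-s}(1-\pi)^s\big],\qquad z=z_{1/2}.
$$
Thus $z$ is the Bhattacharyya parameter, and the AM–GM inequality gives $0<z\le z_s<1$. Gallager's functions are
$$
E_0(\rho)=\rho-\log\mathbb E\Big[\big(\pi^{\frac1{1+\rho}}+(1-\pi)^{\frac1{1+\rho}}\big)^{1+\rho}\Big],\qquad
E_r(R)=\max_{0\le\rho\le1}\{E_0(\rho)-\rho R\}.
$$
They satisfy $0\le E_0(\rho)\le\rho I$, and $E_r(R)>0$ exactly when $R<I$ [15].

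**Definition 1.** A code $\mathcal C$ is *$\varepsilon$-decodable*, where $0<\varepsilon<1$, if it comes with a decoder $g$, taking values in $\mathcal C$, that recovers a uniform codeword with probability at least $1-\varepsilon$. A family is $\varepsilon$-decodable if each member is.

We denote the decoder of $\mathcal C_j$ by $g_j$. It need not be a maximum-likelihood (ML) decoder. A decoder that can report failure is made to output $0$ instead.

### A. Code-Identification: Earlier Work

The closest result is the following. Here $\delta$ is the minimum of $d_H(c,c')$ over $i\ne j$, $c\in\mathcal C_i$ and $c'\in\mathcal C_j\setminus\{c\}$.

**Theorem 1** ([1, Theorems 2 and 3]). *Let $\mathcal C_i$ be used, and let $|e_r|\le\lfloor(\delta-1)/2\rfloor$ for all $r$. The minimum denoised subspace discrepancy decoder returns $\mathcal C_i$ in either of the following cases.*

1. *For some $\nu\ge0$, the transmitted rows have rank at least $N-\nu$, and for each $j\ne i$ at least $k_i-k_j+\nu+1$ linearly independent transmitted rows lie outside $\mathcal C_j$.*
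2. *No candidate contains another, and the transmitted rows span $\mathcal C_i$.*

Other general methods use low-weight dual words [2], [3] or the likelihood ratio test [5]. Yardi and Vijayakumaran [6] analyse a generalized likelihood ratio test (GLRT) of one code against random bits, in terms of its coset weight distribution. Exactly minimizing the total distance to a candidate is NP-hard [7]. Cluzeau and Tillich [4] give a lower bound on the number of received words, and show that logarithmically many suffice for LDPC codes. Hypothesis-testing analyses are available for certain convolutional codes [8] and for polar codes [9]. Weinberger and Merhav [10] derive exponents for the related task of detecting the channel. We know of no earlier bound on the identification exponent that assumes only decodability.

We use several ideas from elsewhere. Our statistic is a GLRT as in [6], [7], with arbitrary decoders and with the clipping of Huber's robust test [14]. Monotonicity of decoding events underlies the threshold theorem of Tillich and Zémor [11]. That approach is used in [12] to pass from list decoding to unique decoding at a slightly lower noise level. We combine monotonicity with Harris's inequality [13], and lose nothing in the noise level.

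### B. Likelihood Ratios

Consider one row, with states $\pi_1,\dots,\pi_n$ and error $e$. Let $\mu(v)=\prod_a\pi_a^{v_a}(1-\pi_a)^{1-v_a}$, so that $\mu(e)>0$ almost surely. For $w\in\mathbb F_2^n$, define
$$
\Lambda_w=\frac{\mu(e+w)}{\mu(e)}=\prod_{a:\,w_a=1}L_a,\qquad L_a\triangleq\Lambda_{u_a}.
$$
The variables $L_a$ are nonnegative and i.i.d. Conditioning on the states gives
$$
\mathbb E\Lambda_w^s=z_s^{|w|},\qquad
\mathbb E\Big[\Big(\frac{1+L_a^{1/(1+\rho)}}2\Big)^{\rho}\Big]=2^{-E_0(\rho)}. \tag{1}
$$

**Lemma 1.** *(a) An $\varepsilon$-decodable code of minimum distance $d$ satisfies $z^d\le2\sqrt\varepsilon$. (b) The channel satisfies $(1+z^2)/2\le2^{-I}$.*

*Proof.* (a) Take a codeword $w$ of weight $d$, and reveal the unordered pair $\{c,c+w\}$ to the decoder, where $c$ is the transmitted word. Let $f,f'$ be the two output densities. Then $\int\sqrt{ff'}=z^d$, and Cauchy–Schwarz gives $z^{2d}\le2\int\min(f,f')$. The error probability is at least $\frac12\int\min(f,f')\ge z^{2d}/4$.

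(b) Put $x=(1-2\pi)^2$. Expanding in powers of $x$,
$$
\big[h(\pi)-\log(1+4\pi(1-\pi))\big]\ln2=\sum_{m\ge1}\alpha_mx^m,\qquad
\alpha_m=\frac1{m2^m}-\frac1{2m(2m-1)}.
$$
Here $\alpha_m\ge0$ for $m\le3$, $\alpha_m<0$ for $m\ge4$, and $\sum_m\alpha_m=\ln2-\ln2=0$. The series is therefore at least $x^3\sum_m\alpha_m=0$. The function $\log(1+t^2)$ is convex on $[0,1]$. Jensen's inequality with $t=2\sqrt{\pi(1-\pi)}$ now gives $1-I\ge\log(1+z^2)$. ∎

## III. A Clipped-Likelihood Decoder for Code-Identification

We denoise each row with every candidate's decoder and compare the likelihoods of the resulting error patterns. Clipping limits the effect of a row on which a decoder fails.

**Definition 2.** Fix a clipping level $K>1$ and a bias $b>1$. Let $\ell_j(y)=\mu(y+g_j(y))$, and put
$$
\psi_{ij}(y)=\min\Big\{K,\max\Big\{\frac1K,\frac{\ell_j(y)}{\ell_i(y)}\Big\}\Big\},\qquad
\Gamma_{ij}=b^{N\operatorname{sgn}(k_i-k_j)}\prod_{r=1}^N\psi_{ij}(y_r).
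$$
Here $0/0=1$, and $x/0=\infty$ for $x>0$. We say that $i$ *beats* $j$ if $\Gamma_{ij}<1$.

The *clipped-likelihood (CL) decoder* starts with candidate $1$. For $j=2,\dots,M$, it replaces its current candidate by $j$ if $j$ beats it. It outputs the final candidate.

Since $\Gamma_{ji}=1/\Gamma_{ij}$, a candidate that beats all others is always returned. The bias favours smaller codes and has no effect in an equi-dimensional family. On the BSC, $\log\psi_{ij}$ is proportional to a clipped difference of two Hamming distances.

The cost is $MN$ decoder calls and $O(MNn)$ arithmetic operations. For example, it is $O(MNn\log n)$ for arbitrarily interleaved polar codes with successive cancellation decoding [20].

### A. Guaranteed Identification under Bounded-Weight Errors

**Theorem 2.** *On $\mathrm{BSC}(p)$, put $\lambda=\min\{K,(1-p)/p\}$. Take $1<b^N<\lambda$, or any $b$ if the family is equi-dimensional. Suppose that every $g_j$ corrects all patterns of at most $t$ errors, that $\mathcal C_i$ is used, and that $|e_r|\le t$ for all $r$. Suppose also that for each $j\ne i$:*

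1. *every row with $c_r\notin\mathcal C_j$ has $2|e_r|<d_H(c_r,\mathcal C_j)$;*
2. *if $k_j\le k_i$, at least one row has $c_r\notin\mathcal C_j$.*

*Then the CL decoder returns $\mathcal C_i$.*

*Proof.* We have $g_i(y_r)=c_r$ for all $r$. If $c_r\in\mathcal C_j$, then also $g_j(y_r)=c_r$, so $\psi_{ij}(y_r)=1$. Otherwise,
$$
d_H(y_r,g_j(y_r))\ge d_H(c_r,\mathcal C_j)-|e_r|\ge|e_r|+1,
$$
so $\psi_{ij}(y_r)\le1/\lambda$. If $k_j>k_i$, then $\Gamma_{ij}\le b^{-N}<1$. If $k_j=k_i$, then $\Gamma_{ij}\le1/\lambda<1$. If $k_j<k_i$, then $\Gamma_{ij}\le b^N/\lambda<1$. ∎

**Remark 1.** Use bounded-distance decoders of radius $t=\lfloor(\delta-1)/2\rfloor$. Condition 1 is then automatic, and either case of Theorem 1 implies condition 2. Thus Theorem 2 covers both cases, with one distinguishing row per competitor in place of the rank conditions.

### B. Cosets of a Decodable Code

From now on the noise is random and $K=\varepsilon^{-1/3}$. If $c$ is sent, a wrong candidate $\mathcal C_j$ explains the received row by an error $e+w$ with $w\in c+\mathcal C_j$. Decodability does not directly provide a union bound over this coset. The next lemma takes the place of one.

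**Lemma 2.** *Let $V$ be a coset of an $\varepsilon$-decodable linear code $\mathcal C$. There is a word $w_V\in V$, not depending on the noise, such that*
$$
\Pr\big(\Lambda_w\ge1/K\text{ for some }w\in V\setminus\{w_V\}\big)\le3/K .
$$

*Proof.* Let $\mathcal A_w=\{\Lambda_w\ge1/K\}$, and let $\mathcal A_U=\bigcup_{w\in U}\mathcal A_w$ for $U\subseteq V$. Let $\mathcal B$ be the event that $\mathcal A_w$ occurs for at least two words $w\in V$.

We first bound $\Pr(\mathcal B)$. Given the states, call the lexicographically first maximizer of $\mu$ in each coset of $\mathcal C$ its *leader*. Subtracting the leader of the received coset is an ML decoder, so $\Pr(e\text{ is not a leader})\le\varepsilon$.

Fix the states, and let $e$ be a leader for which $\mathcal B$ occurs. The coset $e+V$ contains two words of $\mu$-mass at least $\mu(e)/K$. At least one of them, say $e'$, is not a leader. Distinct leaders $e$ give distinct cosets $e+V$, so the map $e\mapsto e'$ is injective. The total mass of these leaders is therefore at most $K$ times the mass of the non-leaders. Averaging over the states gives
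$$
\Pr(\mathcal B)\le(K+1)\varepsilon\le\theta^2,\qquad\theta\triangleq\sqrt2/K .
$$

Each $\mathcal A_U$ is an increasing event in the independent variables $L_1,\dots,L_n$. Harris's inequality [13] states that two such events are nonnegatively correlated. For disjoint $U,U'\subseteq V$, it follows that
$$
\Pr(\mathcal A_U)\Pr(\mathcal A_{U'})\le\Pr(\mathcal A_U\cap\mathcal A_{U'})\le\Pr(\mathcal B)\le\theta^2. \tag{2}
$$

If $\Pr(\mathcal A_V)\le\theta$, any choice of $w_V$ works. Otherwise, list $V$ as $w_1,w_2,\dots$, and let $l$ be the least index with $\Pr(\mathcal A_{\{w_1,\dots,w_l\}})>\theta$. The union over the words before $w_l$ has probability at most $\theta$, by minimality. The union over the words after $w_l$ has probability at most $\theta$, by (2). Take $w_V=w_l$ and note that $2\theta<3/K$. ∎

The following averaged distance now takes over the role of $\delta$:
$$
\beta_{ij}(s)=2^{-k_i}\sum_{c\in\mathcal C_i}z_s^{\,d_H(c,\mathcal C_j)},\qquad\beta_{ij}=\beta_{ij}(1/2).
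$$

**Lemma 3.** *For an $\varepsilon$-decodable family, $i\ne j$ and $0<s<1$,*
$$
\Pr\nolimits_i(\Gamma_{ij}\ge1)\le\Big[b^{\,s\operatorname{sgn}(k_i-k_j)}\big(\beta_{ij}(s)+K^{-s}+4K^{s-1}\big)\Big]^N. \tag{3}
$$
*Moreover, with $\tau_{ij}=\max_{c\in\mathcal C_i}d_H(c,\mathcal C_j)$,*
$$
\beta_{ij}\le(1+z^{\tau_{ij}})/2. \tag{4}
$$

*Proof.* Consider a row $y=c+e$. Let $w(c)$ be the word given by Lemma 2 for the coset $c+\mathcal C_j$ of $\mathcal C_j$. Let $\mathcal F$ be the event that $g_i(y)\ne c$, or that $\Lambda_w\ge1/K$ for some $w\ne w(c)$ in this coset. Since $c$ is independent of the noise, $\Pr_i(\mathcal F)\le\varepsilon+3/K\le4/K$.

Outside $\mathcal F$, we have $\ell_j(y)/\ell_i(y)=\Lambda_w$ with $w=c+g_j(y)\in c+\mathcal C_j$. Hence $\psi_{ij}(y)\le\max\{\Lambda_{w(c)},1/K\}$ there, and in all cases
$$
\psi_{ij}(y)^s\le\Lambda_{w(c)}^s+K^{-s}+K^s\mathbf 1_{\mathcal F}.
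$$
Take expectations, using (1) and $|w(c)|\ge d_H(c,\mathcal C_j)$. The rows are independent, so Markov's inequality for $\Gamma_{ij}^s$ gives (3).

For (4), let $c^*\in\mathcal C_i$ attain $\tau_{ij}$. For $c\in\mathcal C_i$, the distances $x=d_H(c,\mathcal C_j)$ and $x'=d_H(c+c^*,\mathcal C_j)$ satisfy $x+x'\ge\tau_{ij}$. Thus $z^x+z^{x'}\le1+z^{x+x'}\le1+z^{\tau_{ij}}$. Average over $c$. ∎

### C. Error Probability for a Fixed Family

**Theorem 3.** *Let $\mathfrak C$ be an $\varepsilon$-decodable family of codes of the same dimension $k$, and let $\beta=\max_{i\ne j}\beta_{ij}$. Then $\beta\le(1+z)/2$, and the following hold.*

1. *For every $N$ and every transmitted code, the CL decoder errs with probability at most $(M-1)(\beta+5\varepsilon^{1/6})^N$.*
2. *Every sequence of decoders has $\liminf_{N\to\infty}P_e^{1/N}\ge\beta-\sqrt2\,\varepsilon^{1/4}$.*

*Proof.* Distinct codes of equal dimension have $\tau_{ij}\ge1$, so (4) bounds $\beta$. Part 1 follows from (3) with $s=1/2$ and a union bound.

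For part 2, let $i,j$ attain $\beta$, and put $d=\min\{d_i,d_j\}$. The pairs $(c,c')\in\mathcal C_i\times\mathcal C_j$ with $d_H(c,c')<d/2$ form a matching $\mathcal M$. The density of one row under $\mathcal C_i$ is $f_i(y)=2^{-k}\sum_{c\in\mathcal C_i}\mu(y+c)$, and similarly for $f_j$. Keep only the matched words in these sums and apply Hölder's inequality. For $0<s<1$, this gives
$$
\int f_i^{1-s}f_j^s\ \ge\ 2^{-k}\sum_{(c,c')\in\mathcal M}z_s^{\,d_H(c,c')}\ \ge\ \beta_{ij}-z^{d/2}.
$$
The last step uses $z_s\ge z$. It also uses that a matched $c'$ is the word of $\mathcal C_j$ nearest to $c$, while an unmatched $c$ has $d_H(c,\mathcal C_j)\ge d/2$. By Lemma 1(a), $z^{d/2}\le\sqrt2\,\varepsilon^{1/4}$.

Let $Q_N$ be the least error probability of a test between $f_i$ and $f_j$, with equal priors and $N$ samples. Chernoff's theorem [18] states that $Q_N^{1/N}\to\inf_{0<s<1}\int f_i^{1-s}f_j^s$. Since $P_e\ge(2/M)Q_N$, part 2 follows. ∎

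**Remark 2.** If $\varepsilon\to0$ and $\beta$ stays bounded away from zero, the best exponent is $-\log\beta+o(1)$, and the CL decoder attains it. In the noiseless limit $z\to0$, the quantity $-2\log\beta_{ij}$ becomes $2k-2\dim(\mathcal C_i\cap\mathcal C_j)$. This is the subspace distance on which [1] is based.

### D. Error Probability for Arbitrary Decodable Families

We now allow unequal dimensions, and $M$ may be exponential in $N$.

**Theorem 4.** *Fix the channel and $\gamma\in(0,1)$. There is $\varepsilon_0>0$, depending only on these, with the following property. For every $\varepsilon\le\varepsilon_0$, every $\varepsilon$-decodable family of $M$ codes of any length, and every $N\ge1$, the CL decoder with $K=\varepsilon^{-1/3}$ and $b=2$ satisfies*
$$
P_e\le\Big(1+\frac{\log M}{p}\Big)\,2^{-N(E_r(R)-\gamma)},\qquad R=\frac{\log M}{N}.
$$

The hardest competitors differ from the true code in one coordinate. Call $j\ne i$ an *$a$-neighbour* of $i$ if $k_j=k_i$ and $\mathcal C_i+\langle u_a\rangle=\mathcal C_j+\langle u_a\rangle$. Let $D_i$ be the number of coordinates $a$ for which $i$ has an $a$-neighbour. The next lemma keeps the block length out of the bound.

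**Lemma 4.** *If the family is $\varepsilon$-decodable and $\varepsilon\le p/2$, then $\frac1M\sum_iD_i\le(\log M)/p$.*

*Proof.* Generate the noise of a row as follows. Put each position $a$ in a set $J$ with probability $2\pi_a$, and let the error be uniform on $J$ and zero elsewhere. Call $i$ *good* if no nonzero word of $\mathcal C_i$ is supported in $J$. If $i$ is not good, even a decoder that knows $J$ errs with probability at least $1/2$. Thus $\Pr(i\text{ is not good})\le2\varepsilon$, and
$$
\Pr(a\in J,\ i\text{ is good})\ge2p-2\varepsilon\ge p. \tag{5}
$$

Fix $J$, and group the good indices according to the code obtained by deleting the coordinates in $J$. Within a group $S$, each code is specified by a tuple $(F_a)_{a\in J}$ of linear functionals on the common punctured code. These functionals give the deleted bits.

Suppose that $i\in S$ has an $a$-neighbour $j$ with $a\in J$. The two codes agree after coordinate $a$ is deleted, and they have equal dimension. Hence $j$ is good, $j\in S$, and the two tuples differ exactly in entry $a$.

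Let $F$ be the tuple of a uniform member of $S$. The chain rule, used as in Han's inequality [19], gives
$$
\log|S|=H(F)\ge\sum_{a\in J}H\big(F_a\mid F_{J\setminus\{a\}}\big)\ge\frac1{|S|}\sum_{i\in S}\#\{a\in J: i\text{ has an $a$-neighbour}\}.
$$
The last step holds because each conditional law is uniform, on at least two values when an $a$-neighbour exists. Multiply by $|S|$ and sum over the groups. The left side is then at most $M\log M$. By (5), the expectation of the right side over $J$ is at least $p\sum_iD_i$. ∎

*Proof of Theorem 4.* Assume that $E_r(R)>\gamma$, since otherwise the bound is trivial. Then $R<I$ and $E_r(R)\le I-R$. Put $\xi=8K^{-\gamma/2}$, so that
$$
K^{-s}+7K^{s-1}\le\xi\qquad\text{for }\gamma/2\le s\le1-\gamma/2. \tag{6}
$$
Let $d=\min_jd_j$. By Lemma 1(a), $d$ is bounded below by a function of $\varepsilon$ and the channel that tends to infinity as $\varepsilon\to0$. We may therefore choose $\varepsilon_0$ so that $\varepsilon\le\varepsilon_0$ implies
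$$
d\ge4,\qquad 3/K<p,\qquad\varepsilon\le p/2,\qquad1+2z_{\gamma/2}^{\,d/2}+4\xi\le2^{\gamma/2}. \tag{7}
$$
Fix the transmitted index $i$.

*Step 1: competitors that are not neighbours.* Suppose that $j\ne i$ is not an $a$-neighbour of $i$ for any $a$. We claim that
$$
\Pr\nolimits_i(\Gamma_{ij}\ge1)\le2^{-N(I-\gamma)}. \tag{8}
$$
In each case we bound the bracket in (3), using (6), (7) and $I\le1$.

If $k_j>k_i$, take $s=1-\gamma/2$. The bracket is at most $2^{-s}(1+\xi)\le2^{-1+\gamma}$.

If $k_j<k_i$, take $s=\gamma/2$. Each word of $\mathcal C_j$ is at distance less than $d/2$ from at most one word of $\mathcal C_i$. At least half of $\mathcal C_i$ is therefore at distance at least $d/2$ from $\mathcal C_j$. The bracket is at most $2^s(\frac12+z_s^{d/2}+\xi)\le2^{-1+\gamma}$.

If $k_j=k_i$, we first show that $\tau_{ij}\ge2$. Otherwise, every coset of $\mathcal C_j$ that meets $\mathcal C_i$ contains a word of weight at most one. Suppose that $\mathcal C_i$ met both $u_a+\mathcal C_j$ and $u_{a'}+\mathcal C_j$, with $a\ne a'$. It would then meet $u_a+u_{a'}+\mathcal C_j$, and $\mathcal C_j$ would contain a nonzero word of weight at most three. This contradicts $d\ge4$. Hence $\mathcal C_i\subseteq\mathcal C_j+\langle u_a\rangle$ for a single $a$. Comparing dimensions shows that $j$ is an $a$-neighbour, contrary to assumption.

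Thus $\tau_{ij}\ge2$. Take $s=1/2$. By (4) and Lemma 1(b), the bracket is at most $2^{-I}+\xi\le2^{-I+\gamma}$.

This proves (8). Together, these competitors contribute at most
$$
2^{-N(I-R-\gamma)}\le2^{-N(E_r(R)-\gamma)}. \tag{9}
$$

*Step 2: the neighbours in one coordinate.* Fix $a$. Let $\rho$ attain $E_r(R)$, and put $s=1/(1+\rho)$. Since $\rho\ge E_0(\rho)>\gamma$, this $s$ lies in the range of (6).

For one row $y=c+e$, let $\mathcal F_a$ be the event that $g_i(y)\ne c$, or that $\Lambda_w\ge1/K$ for some
$$
w\in(\mathcal C_i+\langle u_a\rangle)\setminus\{0,u_a\}.
$$
Apply Lemma 2 to the cosets $\mathcal C_i$ and $u_a+\mathcal C_i$. Their exceptional words must be $0$ and $u_a$, because $\Lambda_0=1$ and $\Pr(L_a\ge1)\ge p>3/K$. Hence $\Pr_i(\mathcal F_a)\le\varepsilon+6/K\le7/K$.

Let $j$ be any $a$-neighbour of $i$. The codes $\mathcal C_i$ and $\mathcal C_j$ are distinct hyperplanes of $\mathcal C_i+\langle u_a\rangle$, and neither contains $u_a$. So $c\in\mathcal C_j$ with probability $1/2$, independently of the noise. In that case $c+\mathcal C_j$ contains $0$ but not $u_a$, and in the other case it contains $u_a$ but not $0$.

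Outside $\mathcal F_a$, it follows that $\psi_{ij}(y)\le1$ in the first case and $\psi_{ij}(y)\le\max\{L_a,1/K\}$ in the second. Therefore
$$
\mathbb E_i[\psi_{ij}(y)^s\mid L_a]\le\Phi(L_a)\triangleq\frac{1+L_a^s}2+K^{-s}+K^s\Pr\nolimits_i(\mathcal F_a\mid L_a).
$$
The function $\Phi$ does not depend on $j$. For $x\ge1/2$ and $x'\ge0$, we have $(x+x')^\rho\le x^\rho+2x'$. By (1), (6), (7) and $E_0(\rho)\le1$,
$$
\mathbb E\,\Phi(L_a)^\rho\le2^{-E_0(\rho)}+2\xi\le2^{-E_0(\rho)+\gamma}.
$$

We now use Gallager's bounding method [15]. Condition on the values $L_{1,a},\dots,L_{N,a}$ of $L_a$ in the $N$ rows. The rows remain independent. By Markov's inequality and a union bound, the conditional probability that $i$ fails to beat some $a$-neighbour is at most
$$
\min\Big\{1,\ M\prod_r\Phi(L_{r,a})\Big\}\le M^\rho\prod_r\Phi(L_{r,a})^\rho .
$$
The expectation of the right side is at most
$$
2^{-N(E_0(\rho)-\rho R-\gamma)}=2^{-N(E_r(R)-\gamma)}. \tag{10}
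$$

*Step 3: averaging.* By (9) and (10), the error probability given $i$ is at most $(1+D_i)\,2^{-N(E_r(R)-\gamma)}$. Average over $i$ and apply Lemma 4. ∎

## IV. Converse and Comparison

Every decodable code of large enough dimension gives a family for which Theorem 4 is tight. Let $\mathcal D$ be an $\varepsilon$-decodable linear code of length $n-1$ and dimension at least $m$. Such codes exist for all $m$ and $\varepsilon$, with $n$ large enough, because $I>0$. Choose linearly independent functionals $\phi_1,\dots,\phi_m$ on $\mathcal D$, and put
$$
\mathcal C_x=\Big\{\Big(v,\ \sum_{l=1}^mx_l\phi_l(v)\Big):v\in\mathcal D\Big\},\qquad x\in\mathbb F_2^m. \tag{11}
$$
These $M=2^m$ codes are distinct. Each is $\varepsilon$-decodable: decode $v$, then recompute the last bit.

**Theorem 5.** *Consider families of the form (11), with $N\to\infty$ and $m/N\to R$. If $0<R<I$, every sequence of decoders has $P_e\ge2^{-N(E_r(R)+o(1))}$. If $R>I$, every sequence of decoders has $P_e\to1$.*

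*Proof.* Reveal the words $v_1,\dots,v_N\in\mathcal D$ to the receiver. It then knows the matrix $G=(\phi_l(v_r))_{r,l}$, which is uniform in $\mathbb F_2^{N\times m}$. The only remaining information about $x$ is the last received column, a noisy copy of $Gx$. The task is thus to decode a random linear code of length $N$.

Tightness of the random coding exponent for linear ensembles is known [17]. We give the short reduction to independent codewords. Condition on the states and errors of the last column, and define $\Lambda_w$ for this column as in Section II-B. Let $q$ be the fraction of words $w\in\mathbb F_2^N$ with $\Lambda_w\ge1$.

The words $G(x+x')$, $x'\ne x$, are uniform and pairwise independent. The number $T$ of competitors at least as likely as $x$ therefore has mean $\omega=(M-1)q$ and second moment at most $\omega+\omega^2$. Hence
$$
\Pr(T>0)\ge\frac{\omega}{1+\omega}\ge\frac12\min\{1,\omega\}.
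$$
The optimal decoder, breaking ties uniformly, errs with probability at least $1/2$ when $T>0$. Thus
$$
P_e\ge\tfrac14\,\mathbb E\min\{1,(M-1)q\}.
$$

By the union bound, this expectation is at least the average ML error probability of $M$ independent uniform codewords of length $N$. On a symmetric channel with finite output alphabet, that probability is $2^{-N(E_r(R)+o(1))}$ for $0<R<I$ [16]. For $R>I$, the strong converse [15] says that the error probability tends to one uniformly over all codes, and so uniformly in $G$.

For a general BMS channel, round each state down to a finite grid. The original channel is a degraded version of the rounded one, so lower bounds for the rounded channel apply. As the grid is refined, its capacity and its function $E_0$ converge to those of the original channel, uniformly in $\rho$. This follows from uniform continuity of the integrands on $[0,1/2]\times[0,1]$. Both claims follow. ∎

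**Corollary 1.** *Fix the channel and $\eta\in(0,1)$. For every sufficiently small fixed $\varepsilon>0$, the following hold as $M\to\infty$.*

1. *If $N\ge(1+\eta)(\log M)/I$, the CL decoder of Theorem 4 has $P_e\to0$, uniformly over $\varepsilon$-decodable families.*
2. *If $N\le(1-\eta)(\log M)/I$, every decoder has $P_e\to1$ on the $\varepsilon$-decodable families (11).*

*Proof.* For part 1, apply Theorem 4 with $\gamma=\frac12E_r(I/(1+\eta))$. This gives $P_e\le(1+N/p)2^{-\gamma N}$. For part 2, extra rows can only help an optimal decoder. So we may take $N=\lfloor(1-\eta)(\log M)/I\rfloor$ and apply Theorem 5. ∎

**Remark 3.** The families (11) have $\delta=1$. An adversary allowed one error per row can set the last column to zero, which makes all candidates indistinguishable. No guarantee based only on a positive bound on the row weights can cover these families. Theorem 4 covers them on every channel on which $\mathcal D$ is sufficiently reliable.

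**Remark 4.** Consider a fixed number of independent random linear codes of rate $\sigma$ on $\mathrm{BSC}(p)$, with $n\to\infty$.

For $\sigma<1/2$, the Gilbert–Varshamov estimate gives $\delta/n\to h^{-1}(1-2\sigma)$. The weight condition of Theorem 1 then requires $p\le\frac12h^{-1}(1-2\sigma)$. For $\sigma>1/2$, it allows no noise. With ML decoders, Theorems 3 and 4 apply to all $p<h^{-1}(1-\sigma)$. At $\sigma=1/3$, the two limits are about $0.031$ and $0.174$.

For $p>h^{-1}(1-\sigma)$, the noise has min-entropy exceeding the redundancy by $\Omega(n)$, after an exponentially unlikely event is removed. By the leftover hash lemma, a received row is then exponentially close to uniform for a typical code; see [22] for this smoothing phenomenon. Identification then needs exponentially many rows, so the decodability hypothesis cannot simply be dropped.

## V. Conclusion and Future Work

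On a BMS channel, sufficiently reliable decoders for the individual candidates are enough for blind identification. With one decoder call per candidate and received word, the error exponent is nearly the random coding exponent at rate $(\log M)/N$. For the worst family, this exponent cannot be improved.

The dependence on $\varepsilon$ has not been optimized. Theorems 3 and 4 are informative only when $\varepsilon$ is small, and we make no claim about performance on short codes such as those simulated in [1]. It would be useful to obtain good bounds for moderate $\varepsilon$. An extension to nonbinary alphabets is also open, since the events in Lemma 2 are then no longer increasing in a single real variable per coordinate.
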